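# Entropy-Based Hierarchical Learning Is Minimax Optimal at Every Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the hierarchical model of Asadi (2024), a residual network is trained one level at a time. Each level is sampled from a Gibbs measure on the examples of one scale and is then frozen. The known guarantee on its statistical risk requires a finite hypothesis set containing the target, noiseless labels, and a scale-invariant data distribution with a large shape parameter. This paper removes these requirements. With uniform priors on bounded-norm sinusoidal layers, the same training mechanism learns every smooth bi-Lipschitz target, for every nonnegative shape parameter and every noise level, including heavy-tailed noise. For power-law data, its risk matches a minimax lower bound at all scales simultaneously, with no logarithmic loss and with constants independent of the number of levels. When the ratio between consecutive scales is large enough, scale invariance can be dropped too. The proof shows that a level can contract the error of the frozen levels below it. Without this property, even two candidate functions per level can lead to a polynomially slower rate.

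**Keywords:** hierarchical learning, Gibbs measure, ladder decomposition, minimax risk, scale-invariant distribution, curriculum learning

## 1. Introduction

This paper determines the statistical risk that multiscale entropy-based training can achieve when the target is only known to be smooth and bi-Lipschitz.

### 1.1 Background

Asadi (2024) proposed a model that learns a map $T$ on the ball $B_R^m=\{x\in\mathbb R^m:|x|<R\}$ by moving from instances of small norm to instances of large norm. Fix a ratio $\gamma>1$ and a depth $d$, and let $\gamma_k:=\gamma^{k-d}$ and $\varepsilon:=\gamma_0R$. The domain $\mathcal X=\{\varepsilon\le|x|<R\}$ is divided into the scales

$$\mathcal X_k:=\{\gamma_{k-1}R\le |x|<\gamma_kR\},\qquad 1\le k\le d.$$

Level $k$ approximates the dilation $T_{[\gamma_k]}(x):=T(\gamma_kx)/\gamma_k$. The dilation $h_0:=T_{[\gamma_0]}$ is known, and the model is

$$h_k:=h_{k-1}+f(h_{k-1};w_k),\qquad h_{\mathsf w}(x):=\gamma_kh_k(x/\gamma_k)\ \text{ for }x\in\mathcal X_k. \tag{1}$$

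The parameters $w_k\in\mathcal W_k$ are sampled in order from Gibbs measures, the $k$th of which uses only the examples in $\mathcal X_k$.

Let $L_\mu(\mathsf w):=\mathbb E|h_{\mathsf w}(X)-T(X)|$ with $X\sim\mu$. The main guarantee for this mechanism (Asadi, 2024, Theorem 33 and Corollary 36) is

$$\mathbb E[L_\mu(\mathsf W)]\le\frac8{\sqrt n}\,\frac{\sum_{k=1}^d\gamma_k\rho_k\sqrt{\sum_{j\le k}\log|\mathcal W_j|}}{1-\gamma^{m+1-\alpha}\big(1+C_1(1-\gamma^{-1})\big)}, \tag{2}$$

where $\rho_k$ bounds the output of $f(\cdot;w_k)$ and $C_1$ measures the regularity of $T$. It assumes that:

(a) the sets $\mathcal W_k$ are finite;

(b) they realize the target exactly;

(c) the labels are noiseless;

(d) $\mu$ is scale-invariant with shape parameter $\alpha>m+1+\log_\gamma\big(1+C_1(1-\gamma^{-1})\big)$.

That paper leaves infinite hypothesis sets as an open problem. Because of (a) and (b), the bound covers only finitely many targets for any given model. Condition (d) places most of the data at the smallest scales and excludes, for instance, the uniform distribution.

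### 1.2 Overview of the Contributions

We keep the architecture (1) and the training mechanism, and allow labels $Y=T(X)+\sigma\xi$ with any $\sigma\ge0$. The noise $\xi$ is isotropic and unimodal, and it need not have a mean.

**Error-correcting ladder decompositions** The proof of (2) compares level $k$ with the map that takes $T_{[\gamma_{k-1}]}$ to $T_{[\gamma_k]}$. That map passes all earlier errors on to the larger scales. Theorem 10 constructs another comparison map, which depends on the frozen levels and contracts their error. It has norm $O(\gamma_k)$, and it exists for every value of the frozen parameters at all but boundedly many levels.

**The statistical risk** Let $p_k:=\mu(\mathcal X_k)$ and, for $N>0$, define

$$\Delta_k(N):=\gamma_k^2\min\left\{1,\ N^{-2/m}+\Big(\frac{\sigma^2}{N\gamma_k^4}\Big)^{2/(m+4)}\right\},\qquad \Delta_k(0):=\gamma_k^2. \tag{3}$$

Our main result, Theorem 16, takes each $f(\cdot;w_k)$ to be a two-layer sinusoidal network with a uniform prior. For every smooth bi-Lipschitz target and every $k$, it gives

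$$\mathbb E\big[\,|h_{\mathsf W}(X)-T(X)|\ \big|\ X\in\mathcal X_k\big]\le C\,\Delta_k(np_k), \tag{4}$$

with $C$ independent of $n$, $d$, $k$ and $\sigma$. This holds for every scale-invariant $\mu$ with $\alpha\ge0$. If $\gamma$ exceeds a constant, it holds for every $\mu$. In dimensions one and two we also require the density to be comparable to a constant within each scale.

**Optimality** Under that density condition, Theorem 17 shows that no learner improves on (4) at any scale, in any dimension. For every power law with $\alpha\ge0$, the minimax risk therefore has order $\sum_kp_k\Delta_k(np_k)$, and entropy-based training attains it.

**Arbitrary hypothesis sets** Theorem 15 addresses the open problem for any bounded layers and any priors, without (a)–(d). For noiseless labels, the factor by which errors propagate in this bound is independent of the depth when $\alpha>m+1$. Proposition 19 shows that $m+1$ is the exact threshold for the chained-risk argument behind (2). It also shows that (4) can fail polynomially for realizable layers that cannot correct errors.

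### 1.3 Related Work

The closest work is Asadi (2024), from which we take the model and the algorithm. It builds on the near-identity decompositions of Bartlett et al. (2018) and the multilevel entropic regularization of Asadi and Abbe (2020). Later work studies hierarchical maximum entropy (Asadi, 2025) and multiscale generative models (Asadi, 2026). We know of no published extension of (2) beyond assumptions (a)–(d).

The exponents in (3) are classical for unrestricted estimators. The noisy rate is due to Stone (1982). Noiseless random samples were studied by Kohler and Krzyżak (2013) and by Krieg and Sonnleitner (2024). DeVore et al. (2025) obtained rates that interpolate between the noisy and noiseless cases. Rates depending on the local design density appear in Gaïffas (2005) and Schmidt-Hieber and Zamolodtchikov (2024). Our contribution is that such rates are attained by frozen Gibbs layers, each acting on the random output of the previous ones. The lower bound in Theorem 17 is a standard application of Assouad's method (Tsybakov, 2009).

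Our analysis of a single stage uses the PAC-Bayesian method of McAllester (1999), Zhang (2006) and Catoni (2007). A direct application loses a power of $n$ when the noise is small. We avoid this loss by treating large errors with an offset process, as in Liang et al. (2015). We bound that process by truncation and bracketing, in the spirit of Ossiander (1987), and by a Calderón–Zygmund stopping argument. Removing a fraction of the current error is familiar from boosting (Friedman, 2001), which Huang et al. (2018) applied to residual blocks under a weak learning assumption. Here the required property of the layers is proved from the smoothness of the target.

### 1.4 Organization of This Paper

Section 2 collects definitions and tools. Section 3 constructs the error-correcting decomposition, and Section 4 specifies the learning model. Section 5 proves the upper bounds. Section 6 gives the lower bounds and examples, and Section 7 concludes.

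## 2. Preliminaries and Notation

We write $|\cdot|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the supremum norm, $J_g$ for the Jacobian of $g$, and $D(\cdot\|\cdot)$ for relative entropy. For a differentiable map on a convex set, let

$$\|g\|:=\max\{\|g\|_\infty,\ \|J_g\|_\infty,\ \|J_g\|_{\rm Lip}\}.$$

The projection of $v\in\mathbb R^m$ onto the closed ball of radius $t$ about the origin is $[v]_t$.

**Definition 1 (Targets)** *Fix $M_1>1$ and $M_2>0$. The class $\mathcal T$ consists of the injective differentiable maps $T:B_R^m\to\mathbb R^m$ with $T(0)=0$ such that $T$ and $T^{-1}$ are $M_1$-Lipschitz and $J_T$ is $M_2$-Lipschitz.*

Every target admitted in Asadi (2024) belongs to such a class.

Let $\mathcal A:=\mathcal X_d$, so that $\mathcal X_k=\gamma_k\mathcal A$. When $p_k>0$, let $\nu_k$ be the law of $X/\gamma_k$ given $X\in\mathcal X_k$. It is a distribution on $\mathcal A$.

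**Definition 2 (Instance Distributions)** *The distribution $\mu$ is scale-invariant with shape parameter $\alpha$ if it has a density $q$ with $q(x/\gamma)=\gamma^\alpha q(x)$ whenever $x,x/\gamma\in\mathcal X$. It is regular, with constant $c_0$, if every $\nu_k$ has a density on $\mathcal A$ with values in $[1/c_0,c_0]$.*

For scale-invariant $\mu$, a change of variables gives

$$\nu_1=\dots=\nu_d,\qquad p_k=\gamma^{m-\alpha}p_{k-1}. \tag{5}$$

The power law $q(x)\propto|x|^{-\alpha}$ is scale-invariant and regular, with $c_0$ independent of $d$.

**Definition 3 (Labels)** *The training examples are $n\ge1$ independent copies of $(X,Y)$, where $X\sim\mu$ and $Y=T(X)+\sigma\xi$. The vector $\xi$ is independent of $X$ and has a bounded density that is a nonincreasing function of the norm.*

Standard Gaussian and multivariate Cauchy noise are examples.

The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $m,R,M_1,M_2,\gamma$, the law of $\xi$, and $c_0$ where regularity is assumed. We write $\asymp$ for equality up to such constants.

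By rotation invariance, there is a function $\varphi$ on $[0,\infty)$ with

$$\varphi(|v|)=\mathbb E\big[\,|v-\sigma\xi|-|\sigma\xi|\,\big].$$

For a distribution $\nu$ on $\mathcal A$, let $\mathcal E_\nu(g):=\int\varphi(|g|)\,\mathrm d\nu$.

**Lemma 4 (Excess Loss)** *The function $\varphi$ is convex and strictly increasing, and $0\le\varphi(t)\le t$. There is $\kappa\ge1$, depending only on the law of $\xi$, such that for all $a,s,t,\eta>0$,*

$$\frac{t^2}{\kappa(\sigma+t)}\le\varphi(t)\le\frac{\kappa t^2}{\sigma+t}, \tag{6}$$

$$\varphi(at)\le\max\{a,a^2\}\varphi(t), \tag{7}$$

$$\varphi(s+t)\le(1+\eta)\varphi(s)+(1+\eta^{-1})\varphi(t). \tag{8}$$

**Proof** If $\sigma=0$, then $\varphi(t)=t$ and the claims are clear. Otherwise, rescale so that $\sigma=1$. Convexity, $\varphi(0)=0$ and $\varphi(t)\le t$ are immediate.

Let $u(v):=(m-1)\mathbb E|v-\xi|^{-1}$ if $m\ge2$, and let $u$ be twice the density of $\xi$ if $m=1$. This is the Laplacian of $v\mapsto\varphi(|v|)$. It is bounded. It is also radially nonincreasing, since convolution preserves this property of nonnegative functions. By the divergence theorem, $m\varphi'(t)/t$ is the average of $u$ over $B_t^m$. Thus $\varphi'(t)/t$ is positive, bounded and nonincreasing, and so is

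$$\frac{\varphi(t)}{t^2}=\int_0^1r\,\frac{\varphi'(rt)}{rt}\,\mathrm dr.$$

By convexity, $\varphi(t)/t$ is nondecreasing. These facts give (7) and

$$\varphi(1)\min\{t,t^2\}\le\varphi(t)\le\min\{t,Ct^2\},$$

which implies (6). Finally, $\sqrt{\varphi(t)}/t$ is nonincreasing, so $\sqrt\varphi$ is subadditive. Squaring gives (8). ■

The next three lemmas are standard.

**Lemma 5 (Moments)**

*(a) Let $P_N$ be the empirical measure of $N$ independent samples from $P$. If $\beta>0$ and $|F|\le1/\beta$, then*

$$\mathbb E\exp\big(N\beta[(P-P_N)F-\beta PF^2]\big)\le1.$$

*(b) If $N$ is binomial with parameters $n$ and $p>0$, then $\mathbb E(N+1)^{-r}\le r!\,(np)^{-r}$ for every integer $r\ge1$.*

Part (a) follows from $e^{-x}\le1-x+x^2$ for $|x|\le1$. Part (b) follows from $\mathbb E[N!/(N+r)!]\le n!/((n+r)!\,p^r)$.

**Lemma 6 (Kolmogorov–Tikhomirov; van der Vaart and Wellner, 1996, Theorem 2.7.1)** *Fix a ball or cube in $\mathbb R^m$. For $0<t\le b$, the $\mathbb R^m$-valued maps on it with $\|g\|\le b$ have a $t$-net in the supremum norm of size at most $\exp(C(b/t)^{m/2})$, where $C$ depends only on the domain.*

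**Lemma 7 (Whitney; Stein, 1970, Chapter VI, Theorem 4)** *Let $E\subset\mathbb R^m$ be closed. Suppose that $\chi:E\to\mathbb R^m$ and $\chi^1:E\to\mathbb R^{m\times m}$ are bounded by $b$, that $\chi^1$ is $b$-Lipschitz, and that*

$$|\chi(y')-\chi(y)-\chi^1(y)(y'-y)|\le b|y'-y|^2\quad\text{for all }y,y'\in E.$$

*Then $\chi$ extends to $\mathbb R^m$ with $\|\chi\|\le Cb$, where $C$ depends only on $m$.*

## 3. Error-Correcting Ladder Decompositions

The ladder decomposition of $T$ consists of the maps $\psi_k:=T_{[\gamma_k]}\circ T_{[\gamma_{k-1}]}^{-1}-\mathrm{id}$. With $C_1:=M_1M_2R$, they satisfy

$$\|\psi_k\|_{\rm Lip}\le C_1(\gamma_k-\gamma_{k-1}) \tag{9}$$

(Asadi, 2024, Corollary 26). In this section we replace $\psi_k$ by a map that also reduces the error of $h_{k-1}$.

### 3.1 Extensions and Compositions

Let $\mathcal F$ be the space of maps $f:\mathbb R^m\to\mathbb R^m$ with $\|f\|<\infty$ that have period $4M_1R$ in each coordinate.

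**Lemma 8** *There is $A\ge1$, depending only on $m,R,M_1,M_2$, with the following property. For $T\in\mathcal T$ and $0<a\le a'\le1$, there is $\chi_{a,a'}\in\mathcal F$ such that $\|\chi_{a,a'}\|\le Aa'$ and*

$$(\mathrm{id}+\chi_{a,a'})\circ T_{[a]}=T_{[a']}\quad\text{on }B_R^m.$$

**Proof** The constants in this proof depend only on $m,R,M_1,M_2$. Put $G:=T_{[a]}$ and $r:=T_{[a']}-T_{[a]}$. Since $r(0)=0$ and $J_r(u)=J_T(a'u)-J_T(au)$, we have $\|r\|\le Ca'$. For $y=G(u)$, define

$$\chi(y):=r(u),\qquad\chi^1(y):=J_r(u)J_G(u)^{-1}.$$

The map $G^{-1}$ is $M_1$-Lipschitz, $|J_G^{-1}|\le M_1$, and $J_G$ is $M_2$-Lipschitz. Hence the supremum norms and Lipschitz constants of $\chi$ and $\chi^1$ are at most $Ca'$. For $y'=G(u')$, Taylor's formula on $B_R^m$ gives

$$\begin{aligned}|\chi(y')-\chi(y)-\chi^1(y)(y'-y)|&\le|r(u')-r(u)-J_r(u)(u'-u)|\\&\quad+|\chi^1(y)|\,|G(u')-G(u)-J_G(u)(u'-u)|\\&\le Ca'|y'-y|^2.\end{aligned}$$

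Extend $\chi$ and $\chi^1$ by continuity to the closure of $G(B_R^m)\subset B_{M_1R}^m$, and apply Lemma 7. Multiply the extension by a fixed smooth cutoff that equals one on $B_{M_1R}^m$ and has compact support in $B_{2M_1R}^m$. Periodizing the product proves the claim. ■

**Lemma 9** *If $f,v\in\mathcal F$, then $f\circ(\mathrm{id}+v)\in\mathcal F$ and*

$$\|f\circ(\mathrm{id}+v)\|\le(1+\|v\|)^3\|f\|.$$

*If $\|v\|<1$, then $\mathrm{id}+v$ has an inverse $\mathrm{id}+\tilde v$, where $\tilde v\in\mathcal F$ and $\|\tilde v\|\le\|v\|/(1-\|v\|)^3$.*

**Proof** Let $t:=\|v\|$. By the chain rule, the Jacobian of the composition is bounded by $(1+t)\|f\|$ and has Lipschitz constant at most $((1+t)^2+t)\|f\|$. This gives the first bound.

For $t<1$, the contraction principle gives a $(1-t)^{-1}$-Lipschitz inverse, which commutes with translations by periods. We have

$$\tilde v=-v\circ(\mathrm{id}+\tilde v),\qquad J_{\tilde v}=\big((I+J_v)^{-1}-I\big)\circ(\mathrm{id}+\tilde v).$$

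The three quantities defining $\|\tilde v\|$ are therefore at most $t$, $t/(1-t)$ and $t/(1-t)^3$. ■

### 3.2 Contracting the Error of Frozen Levels

Suppose that layer $j$ has norm at most $B\gamma_j$. The first $k-1$ layers can then accumulate a norm of about $B\gamma_k/(\gamma-1)$. For $\gamma$ near one, layer $k$ can undo only a fraction of about $\gamma-1$ of them, however large $B$ is. Passing to the next scale multiplies the error by $\gamma$, so we need to undo a fraction greater than $(\gamma-1)/\gamma$. We choose a fraction between these two values:

$$\theta:=\min\Big\{1,\frac{\gamma-1}{\sqrt\gamma}\Big\},\qquad\bar\theta:=\gamma(1-\theta)\in[0,1).$$

Define also

$$\zeta:=\frac{1-\gamma^{-1/4}}2,\qquad B:=\frac{16A}\zeta,\qquad\gamma_\star:=1025A.$$

Let $s_0$ be the largest number in $(0,1/4]$ with $\big(\frac{1+s_0}{1-s_0}\big)^3\le\gamma^{1/4}$. Call level $k$ *inner* if $B\gamma_k\le s_0(\gamma-1)/4$, and *outer* otherwise. The outer levels come last, and their number is bounded independently of $d$.

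If $\gamma\ge\gamma_\star$, then $\theta=1$, $s_0=1/4$ and $B\le64A$. In that case all levels are inner and $\bar\theta=0$.

The error of level $k$, in the units of the labels, is

$$e_k:=\gamma_k\big(h_k-T_{[\gamma_k]}\big),\qquad e_0=0.$$

**Theorem 10** *Let $T\in\mathcal T$ and $1\le k\le d$. For $1\le j<k$, let $f_j\in\mathcal F$ be arbitrary maps with $\|f_j\|\le B\gamma_j$, and put $h_j=(\mathrm{id}+f_j)\circ h_{j-1}$. Then $\|h_{k-1}\|\le C$ on $B_R^m$. Moreover, there is $f^*\in\mathcal F$ with $\|f^*\|\le(1-\zeta)B\gamma_k$ such that*

$$e^*:=\gamma_k\big((\mathrm{id}+f^*)\circ h_{k-1}-T_{[\gamma_k]}\big)$$

*satisfies*

$$e^*=\bar\theta\,e_{k-1}\ \text{ if $k$ is inner},\qquad|e^*|\le\gamma(1+A)|e_{k-1}|\ \text{ if $k$ is outer}.$$

**Proof** Write $h_j=(\mathrm{id}+v_j)\circ h_0$, where $v_0=0$ and $v_j=v_{j-1}+f_j\circ(\mathrm{id}+v_{j-1})$. Lemma 9 gives

$$\|v_j\|\le\|v_{j-1}\|+B\gamma_j(1+\|v_{j-1}\|)^3. \tag{10}$$

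If $k$ is inner, then $B\sum_{1\le j<k}\gamma_j\le B\gamma_k/(\gamma-1)\le s_0/4$. Since $(1+s_0)^3\le4$, induction in (10) shows that $\|v_j\|\le s_0$ for all $j<k$ and that

$$\|v_{k-1}\|\le(1+s_0)^3\frac{B\gamma_k}{\gamma-1}. \tag{11}$$

If $k$ is outer, boundedly many further applications of (10) give $\|v_{k-1}\|\le C$. In both cases, the chain rule yields $\|h_{k-1}\|\le C$.

For outer $k$, take $f^*:=\chi_{\gamma_{k-1},\gamma_k}$. Its norm is at most $A\gamma_k\le(1-\zeta)B\gamma_k$. The map $\mathrm{id}+f^*$ is $(1+A)$-Lipschitz and takes $T_{[\gamma_{k-1}]}$ to $T_{[\gamma_k]}$, which gives the bound on $e^*$.

For inner $k$, let $\mathrm{id}+\tilde v$ be the inverse of $\mathrm{id}+v_{k-1}$, and take

$$f^*:=\big(\chi_{\gamma_0,\gamma_k}-(1-\theta)\chi_{\gamma_0,\gamma_{k-1}}\big)\circ(\mathrm{id}+\tilde v)+\theta\tilde v.$$

Since $(\mathrm{id}+\tilde v)\circ h_{k-1}=h_0$, we obtain

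$$\begin{aligned}f^*\circ h_{k-1}&=(T_{[\gamma_k]}-h_0)-(1-\theta)(T_{[\gamma_{k-1}]}-h_0)+\theta(h_0-h_{k-1})\\&=T_{[\gamma_k]}-(1-\theta)T_{[\gamma_{k-1}]}-\theta h_{k-1}.\end{aligned}$$

Hence $e^*=\gamma_k(1-\theta)(h_{k-1}-T_{[\gamma_{k-1}]})=\bar\theta e_{k-1}$. Finally, $\|\tilde v\|\le s_0/(1-s_0)^3\le1$, so Lemmas 8 and 9 and (11) give

$$\|f^*\|\le16A\gamma_k+\frac\theta{\gamma-1}\Big(\frac{1+s_0}{1-s_0}\Big)^3B\gamma_k\le(\zeta+\gamma^{-1/4})B\gamma_k=(1-\zeta)B\gamma_k.\qquad■$$

The map $f^*$ is used only in the analysis. The algorithm does not compute it.

## 4. The Learning Model

We use the training mechanism of Asadi (2024), written for prior distributions $\pi_k$ on measurable sets $\mathcal W_k$. Uniform priors on finite sets give its original form.

> **Algorithm 1** Multiscale entropy-based training
>
> **Hyperparameters:** priors $(\pi_k)_{k=1}^d$ and temperatures $(\lambda_k)_{k=1}^d$.
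>
> **Input:** examples $(X_i,Y_i)_{i=1}^n$.
>
> For $k=1,\dots,d$, keep $W_{1:(k-1)}=(W_1,\dots,W_{k-1})$ fixed and sample $W_k$ from the distribution proportional to
> $$\exp\Big(-\frac1{n\lambda_k}\sum_{i:X_i\in\mathcal X_k}\big|\gamma_kh_k(X_i/\gamma_k;W_{1:(k-1)},w)-Y_i\big|\Big)\,\pi_k(\mathrm dw).$$

For $x\in\mathcal X_k$, we have $h_{\mathsf w}(x)-T(x)=e_k(x/\gamma_k)$. The risk at scale $k$ and the total risk are therefore

$$L_k(\mathsf w):=\int|e_k|\,\mathrm d\nu_k,\qquad L_\mu(\mathsf w)=\sum_kp_kL_k(\mathsf w).$$

For an integer $\omega\ge1$, let $\mathcal K_\omega$ be the set of $w\in\mathcal F$ with $\|w\|\le1$ whose components are trigonometric polynomials of degree at most $\omega$ in each variable. Its elements are two-layer networks with sinusoidal activations. It is a symmetric convex body of dimension $m(2\omega+1)^m$. Let $U_\omega$ be the uniform distribution on it, and let $n_k$ be the number of examples in $\mathcal X_k$.

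**Definition 11 (Sinusoidal Model)** *Let $\omega_k:=\lceil\gamma_k/\sqrt{\Delta_k(n_k)}\rceil$. The sinusoidal model has*

$$\mathcal W_k:=\mathcal K_{\omega_k},\qquad\pi_k:=U_{\omega_k},\qquad f(\cdot;w_k):=B\gamma_kw_k.$$

*Its temperatures are*

$$\lambda_k:=\frac{\kappa(\sigma+\tau)}{\eta n},\qquad\text{where }\ \eta:=\frac{1-\bar\theta}{18},\quad\tau:=\max\{\sigma,\gamma_0^2n^{-2}\}.$$

These choices do not use $\mu$ or $\alpha$. For fixed $\gamma$, layer $k$ has Lipschitz norm $O(\gamma_k-\gamma_{k-1})$, as in (9). It has $O(1+n_k)$ parameters. Its Gibbs measure is log-concave, because the loss is convex in $w_k$.

The next lemma bounds the prior mass near a given layer. Using metric entropy avoids the logarithm that a direct volume estimate would introduce.

**Lemma 12** *If $f\in\mathcal F$ and $\|f\|\le1-\zeta$, then*

$$U_\omega\{w:\|w-f\|_\infty\le C\omega^{-2}\}\ge\exp(-C\omega^m).$$

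**Proof** The Jackson kernel is an even, nonnegative trigonometric polynomial of degree at most $\omega$, with integral one and second moment at most $C\omega^{-2}$ (DeVore and Lorentz, 1993, Chapter 7). Let $f_\omega$ be the convolution of $f$ with this kernel in each variable. Positivity gives $f_\omega\in(1-\zeta)\mathcal K_\omega$. Evenness and Taylor's formula give $\|f_\omega-f\|_\infty\le C\omega^{-2}$.

By Lemma 6, some supremum-norm ball of radius $\omega^{-2}$ meets $\mathcal K_\omega$ in a set $E$ with $U_\omega(E)\ge\exp(-C\omega^m)$. Fix $w_0\in E$. The set $f_\omega+\frac\zeta2(E-w_0)$ lies in $\mathcal K_\omega$ and within distance $\omega^{-2}$ of $f_\omega$. Its measure is $(\zeta/2)^{m(2\omega+1)^m}U_\omega(E)$. ■

## 5. Statistical Analysis of the Learning Model

Subsection 5.1 compares one Gibbs sample with a fixed reference layer. Taking $\psi_k$ as the reference gives the general bound of Subsection 5.2. Taking the map of Theorem 10 gives the main result in Subsection 5.3.

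### 5.1 One Stage of Training

Let $(U_i,\xi_i)_{i=1}^N$, with $N\ge1$, be independent samples from the product $P$ of a distribution $\nu$ on $\mathcal A$ and the law of $\xi$. Fix a bounded map $e^*$ and a uniformly bounded, jointly measurable family $(g_w)$ of maps $\mathcal A\to\mathbb R^m$. Define

$$\Lambda_g(u,\xi):=|e^*(u)+g(u)-\sigma\xi|-|e^*(u)-\sigma\xi|.$$

Then $\Lambda_0=0$, $|\Lambda_g-\Lambda_{g'}|\le|g-g'|$, and $P\Lambda_g=\mathcal E_\nu(e^*+g)-\mathcal E_\nu(e^*)$.

Fix $0<\eta\le1/8$. The contribution of the values of $g_w$ above a threshold $\tau>0$ is measured by

$$Z(\tau):=\mathbb E\sup_w\Big[(P-P_N)\big(\Lambda_{g_w}-\Lambda_{[g_w]_\tau}\big)-\eta\,\mathcal E_\nu(g_w)\Big]_+.$$

In our applications the supremum is either zero or taken over a separable family, so it is measurable. Since $|[v]_{\tau'}-[v]_\tau|\le\tau'-\tau$, we have

$$Z(\tau)\le Z(\tau')+2(\tau'-\tau)\quad\text{for }\tau'\ge\tau. \tag{12}$$

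**Lemma 13** *Let $\beta:=\eta/(\kappa(\sigma+\tau))$, let $\pi$ be a prior, and sample $W$ from*

$$\hat\pi(\mathrm dw)\propto\exp(-N\beta P_N\Lambda_{g_w})\,\pi(\mathrm dw).$$

*For $\delta\ge0$, put $H:=-\log\pi\{w:\|g_w\|_\infty\le\delta\}$. Then*

$$\mathbb E\,\mathcal E_\nu(e^*+g_W)\le(1+18\eta)\,\mathcal E_\nu(e^*)+\frac{4\varphi(\delta)}\eta+\frac{2H}{N\beta}+2Z(\tau).$$

**Proof** Assume that $H<\infty$, and let $\pi'$ be $\pi$ conditioned on $\{\|g_w\|_\infty\le\delta\}$. The definition of $\hat\pi$ and Jensen's inequality give

$$N\beta\int P_N\Lambda_{g_w}\,\mathrm d\hat\pi+D(\hat\pi\|\pi)=-\log\int e^{-N\beta P_N\Lambda_{g_w}}\,\mathrm d\pi\le H+N\beta\int P_N\Lambda_{g_w}\,\mathrm d\pi'.$$

Taking expectations and using (8), we obtain

$$\mathbb E\,P_N\Lambda_{g_W}+\frac{\mathbb ED(\hat\pi\|\pi)}{N\beta}\le\frac H{N\beta}+\eta\,\mathcal E_\nu(e^*)+\frac{2\varphi(\delta)}\eta. \tag{13}$$

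Let $F_w:=\Lambda_{[g_w]_\tau}$. Then $|F_w|\le\min\{|g_w|,\tau\}\le1/\beta$. By (6) and monotonicity, $\min\{t,\tau\}^2\le\kappa(\sigma+\tau)\varphi(t)$, so $\beta PF_w^2\le\eta\mathcal E_\nu(g_w)$. Lemma 5(a) thus gives $\mathbb Ee^{\Phi(w)}\le1$ for

$$\Phi(w):=N\beta\big[(P-P_N)F_w-\eta\mathcal E_\nu(g_w)\big].$$

The variational inequality $\int\Phi\,\mathrm d\hat\pi\le D(\hat\pi\|\pi)+\log\int e^\Phi\,\mathrm d\pi$ and Jensen's inequality yield

$$\mathbb E(P-P_N)F_W\le\eta\,\mathbb E\mathcal E_\nu(g_W)+\frac{\mathbb ED(\hat\pi\|\pi)}{N\beta}. \tag{14}$$

By the definition of $Z$,

$$\mathbb E(P-P_N)(\Lambda_{g_W}-F_W)\le\eta\,\mathbb E\mathcal E_\nu(g_W)+Z(\tau). \tag{15}$$

Add (13)–(15). The relative entropies are bounded and cancel. By (8), $\mathcal E_\nu(g_W)\le2\mathcal E_\nu(e^*+g_W)+2\mathcal E_\nu(e^*)$. Therefore,

$$(1-4\eta)\,\mathbb E\mathcal E_\nu(e^*+g_W)\le(1+5\eta)\mathcal E_\nu(e^*)+\frac{2\varphi(\delta)}\eta+\frac H{N\beta}+Z(\tau).$$

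Dividing by $1-4\eta\ge1/2$ completes the proof. ■

The leading factor can be made arbitrarily close to one, which will preserve the contraction of Theorem 10. We next bound $Z$ for smooth families.

**Lemma 14** *Suppose that every $g_w$ is the restriction of a map on $B_R^m$ with $\|g_w\|\le b$. If $m\le2$, suppose also that $\nu$ has a density with values in $[1/c_0,c_0]$. Let $\tau>0$ satisfy $\tau\ge\sigma$, and put $x:=N(\tau/b)^{m/2}$. Then*

$$Z(\tau)\le C\tau(x^{-1}+x^{-3}),$$

*where $C$ may also depend on $\eta$.*

**Proof** We may assume that $\tau<b$, since otherwise $Z(\tau)=0$. Let $g$ denote any member of the family.

*The case $m\ge3$.* Let $s:=\eta/(60\kappa)$ and $t_j:=2^j\tau$ for $j\ge0$. We have

$$\Lambda_g-\Lambda_{[g]_\tau}=\sum_{j:t_j<b}\Gamma_j(g),\qquad\Gamma_j(g):=\Lambda_{[g]_{2t_j}}-\Lambda_{[g]_{t_j}}.$$

Pointwise, $|\Gamma_j(g)|\le t_j\mathbf 1\{|g|>t_j\}$ and $|\Gamma_j(g)-\Gamma_j(g')|\le2|g-g'|$.

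Let $\mathcal N_j$ be an $st_j$-net given by Lemma 6. For $g'\in\mathcal N_j$, put

$$I:=\mathbf 1\{|g'|>3t_j/4\},\qquad F:=\Gamma_j(g')-2st_jI.$$

Then $|F|\le2t_jI$. Let $\Xi_j:=\max_{g'\in\mathcal N_j}[(P-P_N)F-st_jPI]_+$. Lemma 5(a) with parameter $s/(4t_j)$ and Jensen's inequality give

$$\mathbb E\Xi_j\le\frac{4t_j}{sN}\log(1+|\mathcal N_j|)\le\frac{Ct_j}N\Big(\frac b{t_j}\Big)^{m/2}. \tag{16}$$

Choose $g'\in\mathcal N_j$ within $st_j$ of $g$. Where $I=0$, both $\Gamma_j(g)$ and $\Gamma_j(g')$ vanish. Where $I=1$, we have $|g|>t_j/2$. Thus $F\le\Gamma_j(g)\le F+4st_jI$, and

$$(P-P_N)\Gamma_j(g)\le\Xi_j+5st_j\,\nu\{|g|>t_j/2\}.$$

Since $\tau\ge\sigma$, (6) implies that for every $t\ge0$,

$$\sum_jt_j\mathbf 1\{t>t_j/2\}\le4t\,\mathbf 1\{t>\tau/2\}\le12\kappa\varphi(t).$$

Consequently, $(P-P_N)(\Lambda_g-\Lambda_{[g]_\tau})\le\sum_j\Xi_j+\eta\mathcal E_\nu(g)$. The bounds (16) decrease geometrically because $m\ge3$. Their sum is at most $C\tau/x$.

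*The case $m\le2$.* We use nested partitions $\mathcal Q_j$ of $\mathcal A$, for $j\ge0$. For $m=1$, cut each of the two intervals into $2^j$ equal parts. For $m=2$, cut the range of radii into $2^j$ equal parts and the range of angles into $2^{j+2}$ equal parts. There are at most $C2^{jm}$ cells in $\mathcal Q_j$. Each cell $Q$ has diameter at most $C2^{-j}$, contains a ball of radius $c2^{-j}$, and satisfies $\nu(Q)\asymp2^{-jm}$. Moreover, a ball of radius $r\le2^{-j}$ centered in $Q$ meets $Q$ in volume at least $cr^m$.

Now let $t_j:=b4^{-j}$. Among the cells $Q\in\mathcal Q_j$ with $t_j>\tau$ and $\sup_Q|g|>t_{j+1}$, select those that are maximal under inclusion. The selected cells are disjoint and cover $\{|g|>\tau\}$. Hence $\Gamma(g):=\Lambda_g-\Lambda_{[g]_\tau}$ vanishes outside them. By maximality, or by $\|g\|\le b$ when $j=0$, a selected cell $Q\in\mathcal Q_j$ satisfies

$$t_j/4<\sup_Q|g|\le t_j.$$

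Taylor's formula on a ball of radius $c2^{-j}$ in $Q$ shows that $|J_g|\le Ct_j2^j$ at its center. Since $J_g$ is $b$-Lipschitz, a bound of the same form holds on the convex hull of $Q$. Thus $g$ is $Ct_j2^j$-Lipschitz on $Q$, and $|g|\ge t_j/8$ on a subset of $Q$ of measure at least $c\nu(Q)$. As $t_j>\sigma$, (6) gives a constant $c_1\in(0,1]$ with

$$\int_Q\varphi(|g|)\,\mathrm d\nu\ge c_1t_j\nu(Q). \tag{17}$$

Let $s:=\eta c_1/5$. By rescaling, the set of $Ct_j2^j$-Lipschitz maps on $Q$ bounded by $t_j$ contains an $st_j$-net $\mathcal N_Q$ of bounded size. For $g'\in\mathcal N_Q$, put $F:=\mathbf 1_Q(\Gamma(g')-2st_j)$, so that $|F|\le2t_j\mathbf 1_Q$. If $g'$ is within $st_j$ of $g$, then $F\le\mathbf 1_Q\Gamma(g)\le F+4st_j\mathbf 1_Q$. Summing over the selected cells and using (17), we get

$$(P-P_N)\Gamma(g)-\eta\mathcal E_\nu(g)\le\sum_{j:t_j>\tau}\ \sum_{Q\in\mathcal Q_j}\ \sum_{g'\in\mathcal N_Q}\big[(P-P_N)F-st_j\nu(Q)\big]_+.$$

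The right side does not depend on $g$. By Lemma 5(a) with parameter $s/(8t_j)$ and the inequality $y_+\le e^y$, each term has expectation at most

$$\frac{8t_j}{sN}\exp\Big(-\frac{Ns^2\nu(Q)}{16}\Big).$$

With $x_j:=N2^{-jm}=x(t_j/\tau)^{m/2}$, we conclude that

$$Z(\tau)\le C\sum_{j:t_j>\tau}\frac{t_j}{x_j}e^{-cx_j}\le C\sum_{j:t_j>\tau}\frac{t_j}{x_j^3}\le\frac{C\tau}{x^3}.\qquad■$$

To apply these lemmas at stage $k$, we condition on the scale of every example, on the examples at scales below $k$, and on $W_{1:(k-1)}$. Write $\mathbb E_k$ for this conditional expectation. Under it, $n_k$, $\pi_k$ and $h_{k-1}$ are fixed. The pairs $(X_i/\gamma_k,\xi_i)$ with $X_i\in\mathcal X_k$ are $n_k$ independent samples from $P$, with $\nu=\nu_k$. If $e_k=e^*+g_{w_k}$, then Algorithm 1 samples from the measure $\hat\pi$ of Lemma 13 with $\beta=1/(n\lambda_k)$.

### 5.2 Arbitrary Hypothesis Sets

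In this subsection, the layers are arbitrary jointly measurable maps and the priors are arbitrary but fixed. As in (2), let $\rho_k>0$ bound both $|f(\cdot;w_k)|$ and $|\psi_k|$. Fix an extension of $\psi_k$ to $\mathbb R^m$ that preserves this bound and (9). One exists by Kirszbraun's theorem followed by a projection.

Let $\mathcal Y_k$ contain all possible values of $h_{k-1}$ on $\mathcal A$, and define

$$H_k(\delta):=-\log\pi_k\Big\{w:\sup_{y\in\mathcal Y_k}|f(y;w)-\psi_k(y)|\le\delta\Big\}.$$

We bound the excess risk

$$\mathcal R_\mu(\mathsf w):=\mathbb E\big[|h_{\mathsf w}(X)-Y|-|T(X)-Y|\big]=\sum_kp_k\mathcal E_{\nu_k}(e_k).$$

It equals $L_\mu(\mathsf w)$ when $\sigma=0$, and in general it is at least $\varphi(L_\mu(\mathsf w))$.

**Theorem 15** *Let $T\in\mathcal T$, and let $\mu$ be scale-invariant with any shape parameter $\alpha$. Put $\iota:=1$ if $\sigma=0$ and $\iota:=2$ otherwise. For $0<\eta\le1/8$, set*

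$$\lambda_k:=\frac{\kappa(\sigma+2\gamma_k\rho_k)}{\eta n},\qquad a:=(1+18\eta)\gamma^{m+\iota-\alpha}.$$

*Then, for all $\delta_1,\dots,\delta_d\ge0$, the output of Algorithm 1 satisfies*

$$\mathbb E[\mathcal R_\mu(\mathsf W)]\le\frac{4e^{\iota C_1}}\eta\sum_{k=1}^d\Big(\sum_{j=0}^{d-k}a^j\Big)\Big(p_k\varphi(\gamma_k\delta_k)+\frac{\kappa(\sigma+2\gamma_k\rho_k)(H_k(\delta_k)+1)}n\Big).$$

**Proof** Let $\nu$ be the common value of the $\nu_k$. At stage $k$, take

$$e^*:=\gamma_k\big((\mathrm{id}+\psi_k)\circ h_{k-1}-T_{[\gamma_k]}\big),\qquad g_w:=\gamma_k\big(f(\cdot;w)-\psi_k\big)\circ h_{k-1}.$$

Let $l_k:=1+C_1(\gamma_k-\gamma_{k-1})$. By (9), $|e^*|\le\gamma l_k|e_{k-1}|$. Hence $\mathcal E_\nu(e^*)\le(\gamma l_k)^\iota\mathcal E_\nu(e_{k-1})$, by (7) or by linearity of $\varphi$ when $\sigma=0$.

For $\tau:=2\gamma_k\rho_k$ we have $\|g_w\|_\infty\le\tau$, so $Z(\tau)=0$. If $n_k\ge1$, Lemma 13 gives

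$$\mathbb E_k\mathcal E_\nu(e_k)\le(1+18\eta)\mathcal E_\nu(e^*)+\frac{4\varphi(\gamma_k\delta_k)}\eta+\frac{4n\lambda_k(H_k(\delta_k)+1)}{n_k+1}.$$

This also holds if $n_k=0$, by (8) and $(1+\eta^{-1})\varphi(\tau)\le2n\lambda_k$.

Put $r_k:=p_k\mathbb E\mathcal E_\nu(e_k)$ and $r_0:=0$. By (5) and Lemma 5(b),

$$r_k\le a\,l_k^\iota\,r_{k-1}+\frac{4p_k\varphi(\gamma_k\delta_k)}\eta+4\lambda_k(H_k(\delta_k)+1).$$

Iterate this inequality, use $\prod_kl_k\le e^{C_1}$, and sum over $k$. ■

If $\alpha>m+\iota$, a small $\eta$ makes $a<1$, and the inner sums are at most $1/(1-a)$. This includes the setting of (2), where $\sigma=0$, $\alpha>m+1$, and $H_k(0)\le\log|\mathcal W_k|$. For $\alpha\le m+\iota$, the inner sums grow with the depth. Error correction removes this growth.

### 5.3 The Optimal Bound at Every Scale

**Theorem 16** *Assume one of the following:*

*(i) $\mu$ is scale-invariant with shape parameter $\alpha\ge0$, and $\gamma>1$ is arbitrary;*

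*(ii) $\gamma\ge\gamma_\star$, and $\mu$ is any distribution on $\mathcal X$.*

*If $m\le2$, assume also that $\mu$ is regular. Let $\mathsf W$ be the output of Algorithm 1 for the sinusoidal model. Then, for all $T\in\mathcal T$, all $n,d\ge1$, all $\sigma\ge0$, and every $k$ with $p_k>0$,*

$$\mathbb E[L_k(\mathsf W)]\le C\Delta_k(np_k).$$

*In particular, $\mathbb E[L_\mu(\mathsf W)]\le C\sum_kp_k\Delta_k(np_k)$.*

**Proof** Let $\eta$ and $\tau$ be as in Definition 11. At stage $k$, take $f^*$ and $e^*$ from Theorem 10, and put

$$g_w:=\gamma_k(B\gamma_kw-f^*)\circ h_{k-1}.$$

Then $e_k=e^*+g_{W_k}$. Since $\|h_{k-1}\|\le C$, the chain rule gives $\|g_w\|\le b:=C\gamma_k^2$. Write $N:=n_k$ and $\Delta:=\Delta_k(N)$. We first show that

$$\mathbb E_k\mathcal E_{\nu_k}(e_k)\le(1+18\eta)\mathcal E_{\nu_k}(e^*)+C\varphi(\Delta). \tag{18}$$

If $\Delta=\gamma_k^2$, then $\|g_w\|_\infty\le C\Delta$, and (18) follows from (7) and (8).

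Otherwise $N\ge1$. Put $\Omega:=(\gamma_k^2/\Delta)^{m/2}$ and $\tau':=\max\{\sigma,\Delta\}$. The two summands in (3) give $\Omega\le N$ and $\sigma^2\Omega\le N\Delta^2$, respectively. Together with (6), they imply

$$\frac{\tau'\Omega}N\le\frac{\Delta^2}{\tau'}\le2\kappa\varphi(\Delta). \tag{19}$$

Also $\Delta\ge\gamma_0^2n^{-2}$, so $\tau\le\tau'$.

Apply Lemma 12 to $f^*/(B\gamma_k)$. It shows that Lemma 13 can be used with

$$\delta=C\gamma_k^2\omega_k^{-2}\le C\Delta,\qquad H\le C\omega_k^m\le C\Omega.$$

Since $1/\beta\le C\tau'$, (7) and (19) bound both $\varphi(\delta)$ and $H/(N\beta)$ by $C\varphi(\Delta)$.

Next apply Lemma 14 at the threshold $\tau'$. Here $x\ge cN/\Omega\ge c$, so

$$Z(\tau')\le C\tau'\Omega/N\le C\varphi(\Delta).$$

If $\sigma\ge\Delta$, then $\tau'=\tau$. If $\sigma<\Delta$, then $\tau'-\tau\le\Delta\le2\kappa\varphi(\Delta)$. Thus (12) gives $Z(\tau)\le C\varphi(\Delta)$, and Lemma 13 proves (18).

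We now average over $n_k$. Let $\bar\Delta_k:=\Delta_k(np_k)$. The exponents of $N$ in (3) are at most two in absolute value, and $\Delta_k(0)=\Delta_k(1)$. Hence

$$\Delta_k(n_k)\le\max\Big\{1,\Big(\frac{2np_k}{n_k+1}\Big)^2\Big\}\bar\Delta_k.$$

By (7) and Lemma 5(b) with $r=4$, we have $\mathbb E\varphi(\Delta_k(n_k))\le C\varphi(\bar\Delta_k)$. Put $E_k:=\mathbb E\mathcal E_{\nu_k}(e_k)$ and $E_0:=0$. Since $1+18\eta=2-\bar\theta$, (18) yields

$$E_k\le(2-\bar\theta)\,\mathbb E\mathcal E_{\nu_k}(e^*)+C\varphi(\bar\Delta_k). \tag{20}$$

In case (ii), $e^*=0$ at every level, so $E_k\le C\varphi(\bar\Delta_k)$.

In case (i), all $\nu_k$ coincide. With $q_k:=p_k\gamma_k^{-m}$, we can write

$$\bar\Delta_k=\min\Big\{\gamma_k^2,\ (nq_k)^{-2/m}+\Big(\frac{\sigma^2}{nq_k}\Big)^{2/(m+4)}\Big\}.$$

By (5), $q_k=\gamma^{-\alpha}q_{k-1}\le q_{k-1}$, so $\bar\Delta_k$ is nondecreasing in $k$. At an inner level, Theorem 10, (7) and (20) give

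$$E_k\le\big(1-(1-\bar\theta)^2\big)E_{k-1}+C\varphi(\bar\Delta_k).$$

Summing a geometric series shows that $E_k\le C\varphi(\bar\Delta_k)$ at all inner levels. At an outer level,

$$E_k\le2\gamma^2(1+A)^2E_{k-1}+C\varphi(\bar\Delta_k).$$

There are boundedly many outer levels, so $E_k\le C\varphi(\bar\Delta_k)$ for every $k$.

Finally, take $C\ge1$. Jensen's inequality and convexity give

$$\varphi\big(\mathbb E[L_k(\mathsf W)]\big)\le E_k\le C\varphi(\bar\Delta_k)\le\varphi(C\bar\Delta_k).$$

The result follows because $\varphi$ is strictly increasing. ■

## 6. Lower Bounds and Examples

Let $\mathsf H^2(P,Q):=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. We use the standard fact that if $n\mathsf H^2(P,Q)\le1/4$, then $P^{\otimes n}$ and $Q^{\otimes n}$ are at total variation distance at most $1/2$ (Tsybakov, 2009, Section 2.4).

In this section, when $\sigma>0$, we assume that the squared Hellinger distance between the laws of $\xi$ and $\xi+v$ is at most $C|v|^2$. This holds for Gaussian and Cauchy noise. If two targets differ only on a set $E$, and by at most $t>0$, then the corresponding laws of one example satisfy

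$$\mathsf H^2\le C\mu(E)\min\{1,t^2/\sigma^2\}. \tag{21}$$

The minimum is read as one when $\sigma=0$.

**Theorem 17** *Let $\mu$ be regular. There is a distribution on $\mathcal T$ such that every learner, even one given $\mu$ and $T_{[\gamma_0]}$, has average risk at least $c\Delta_k(np_k)$ at every scale $k$ with $p_k>0$.*

**Proof** Let $\bar\Delta_k:=\Delta_k(np_k)$ and $r_k:=c_1\bar\Delta_k^{1/2}\le c_1\gamma_k$, where $c_1\le1$ is a small constant. In each $\mathcal X_k$, choose at least $c(\gamma_k/r_k)^m$ disjoint balls of radius $r_k$, with centers $x_{k,j}$. Each has $\mu$-measure of order $p_k(r_k/\gamma_k)^m$.

Fix a nonzero smooth map $\Psi:\mathbb R^m\to\mathbb R^m$ with compact support in $B_1^m$. For independent fair bits $z_{k,j}$, let

$$T_z(x):=x+\sum_{k,j}z_{k,j}\,r_k^2\,\Psi\Big(\frac{x-x_{k,j}}{r_k}\Big).$$

The supports are disjoint and $r_k\le1$. Therefore $T_z\in\mathcal T$ when $\|\Psi\|$ is a sufficiently small constant. All these targets equal the identity on $B_\varepsilon^m$.

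By (21), changing one bit at scale $k$ gives

$$n\mathsf H^2\le Cc_1^m\,np_k\Big(\frac{\bar\Delta_k}{\gamma_k^2}\Big)^{m/2}\min\Big\{1,\frac{\bar\Delta_k^2}{\sigma^2}\Big\}\le Cc_1^m.$$

The last step holds because $\bar\Delta_k/\gamma_k^2$ is at most twice the larger summand in (3). Choose $c_1$ so that this bound is at most $1/4$.

Condition on all the other bits. The two laws of the sample then have common mass at least $1/2$. By the triangle inequality, the corresponding ball contributes on average at least

$$\frac1{4p_k}\int r_k^2\Big|\Psi\Big(\frac{x-x_{k,j}}{r_k}\Big)\Big|\,\mu(\mathrm dx)\ge c\,r_k^2\Big(\frac{r_k}{\gamma_k}\Big)^m$$

to the risk at scale $k$. Summing over $j$ proves the claim. ■

The same distribution on targets works at all scales, so the lower bounds can be added.

**Corollary 18** *Let $\mu$ be regular and satisfy (i) or (ii) of Theorem 16. Then*

$$\inf_{\hat h}\sup_{T\in\mathcal T}\mathbb E|\hat h(X)-T(X)|\asymp\sum_{k=1}^dp_k\Delta_k(np_k),$$

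*where the infimum is over all learners given $T_{[\gamma_0]}$. Algorithm 1 with the sinusoidal model attains this order.*

For the rest of this section, $\mu$ is the power law with shape parameter $\alpha\ge0$, and constants may depend on $\alpha$.

**Example 1** If $\alpha<m$, then $p_d\asymp1$. Since $\Delta_k(np_k)$ is nondecreasing in $k$, the minimax risk has order

$$\min\big\{1,\ n^{-2/m}+(\sigma^2/n)^{2/(m+4)}\big\}, \tag{22}$$

uniformly in $d$.

Suppose instead that $\sigma=0$, $\alpha>m+2$ and $(R/\varepsilon)^{\alpha-m}\ge n\ge2$. Now $p_k\asymp\gamma^{-k(\alpha-m)}$. Splitting the sum at $np_k=1$ gives two geometric series, whose total has order

$$\varepsilon^2\,n^{-\min\{2/m,\ 1-2/(\alpha-m)\}}.$$

There is an extra factor $\log n$ when the two exponents coincide.

Our last result explains why a new comparison map was needed. For true parameters $\hat{\mathsf w}$, the chained risk of Asadi (2024) is

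$$L_\mu^{(\mathsf C)}(\mathsf w):=\sum_jp_j\big(L_j(w_{1:j})-L_j(w_{1:(j-1)},\hat w_j)\big).$$

The bound (2) is proved by bounding $L_\mu$ by a multiple of $L_\mu^{(\mathsf C)}$.

**Proposition 19** *For each $1\le k\le d$, there are two targets in $\mathcal T$, equal on $B_\varepsilon^m$, and a model with $|\mathcal W_j|\le2$ for all $j$ that realizes both of their ladder decompositions, such that the following hold.*

*(a) For one of the targets and some $\mathsf w$,*

$$L_\mu(\mathsf w)=L_\mu^{(\mathsf C)}(\mathsf w)\sum_{j=0}^{d-k}\gamma^{(m+1-\alpha)j}>0.$$

*(b) Let $\alpha<m$, $\sigma\in\{0,1\}$ and $d\ge C\log(2n)$. Put $\upsilon:=1/(m-\alpha)$ if $\sigma=0$ and $\upsilon:=1/(m+4-\alpha)$ if $\sigma=1$. For a suitable $k$, every mechanism that chooses $W_k$ from the examples of scales at most $k$ has $\mathbb E[L_\mu(\mathsf W)]\ge cn^{-\upsilon}$ for one of the two targets.*

**Proof** Let $\Psi$ be a nonzero smooth map with compact support in the interior of $\mathcal A$. Define

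$$T^0(x):=x,\qquad T^1(x):=x+\gamma_k\sum_{j=k}^d\gamma_j\Psi(x/\gamma_j).$$

The summands have disjoint supports and $\gamma_k/\gamma_j\le1$. Hence both targets lie in $\mathcal T$ when $\|\Psi\|<1$ is a sufficiently small constant.

On $\mathcal A$, the dilation $T^1_{[\gamma_j]}$ equals the identity for $j<k$ and $\mathrm{id}+\gamma_k\Psi$ for $j\ge k$. The latter is a bijection of $\mathbb R^m$ that fixes every point outside $\mathcal A$, so it maps $\mathcal A$ onto itself. Thus the ladder maps of $T^1$ satisfy, on $\mathcal A$,

$$\psi_k^1=\gamma_k\Psi,\qquad\psi_j^1=0\quad(j\ne k).$$

Let layer $j$ range over $\{0,\psi_j^1\}$. On $\mathcal X$, the model equals $T^0$ or $T^1$ according to the value of $w_k$ alone. If this value is wrong, then $L_j=0$ for $j<k$ and

$$L_j=\gamma_j\gamma_k\int|\Psi|\,\mathrm d\nu_d\quad\text{for }j\ge k. \tag{23}$$

Only the term $p_kL_k$ remains in the chained risk. Part (a) follows from (5) and (23).

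For (b), note that $p_j\asymp\gamma_j^{m-\alpha}$. Take the largest $k$ with $\gamma_k\le c_1n^{-\upsilon}$, which exists by the assumption on $d$. Hide the labels at scales above $k$. By (21), the two laws of the remaining observations satisfy $n\mathsf H^2\le Cn\gamma_k^{1/\upsilon}\le1/4$ when $c_1$ is small. For one of the targets, $W_k$ is therefore wrong with probability at least $1/4$. By (23) with $j=d$, the expected risk is at least $cp_d\gamma_k\ge cn^{-\upsilon}$. ■

By (a), for $\alpha\le m+1$ no multiple of the chained risk bounds the statistical risk uniformly in the depth. The rate in (b) is polynomially slower than (22) when $\sigma=0$ and $\alpha<m/2$, and when $\sigma=1$ and $\alpha<\min\{m,(m+4)/2\}$. In these ranges, Algorithm 1 learns the whole class $\mathcal T$ with sinusoidal layers faster than it learns these two targets with their exact layers.

## 7. Conclusions

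We showed that multiscale entropy-based training needs neither a finite hypothesis set, nor realizability, nor noiseless labels, nor a large shape parameter. With uniform priors on sinusoidal layers, it attains the minimax risk for smooth bi-Lipschitz targets at every scale of a power-law distribution. Freezing the levels costs only a constant factor, because each inner level contracts the error it inherits. Since the guarantee holds scale by scale, a run interrupted after stage $k$ is already optimal in order on the first $k$ scales.

The results have several limitations. The constants are uniform in the number of levels for a fixed ratio $\gamma$, but they deteriorate as $\gamma\to1$. For $\gamma<\gamma_\star$ our proof uses scale invariance, and for $m\le2$ it uses a regular density. The widths and temperatures depend on the noise level. Finally, although every Gibbs measure in the sinusoidal model is log-concave, we have not analyzed the cost of sampling from it.
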